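\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\E{\mathbb E}
\def\R{\mathbb R}
\def\F{\mathbb F}
\def\cO{\mathcal O}
\def\cP{\mathcal P}
\def\cH{\mathcal H}
\def\one{\mathbf 1}
\def\Llin{L_{\mathrm{lin}}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Can Over-parameterized Sigmoidal Students\\ Get Stuck Averaging Teacher Weights?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A student network with $n\ge k$ neurons can reproduce a teacher network with $k$ neurons exactly.
For the erf activation function, Gaussian inputs and an orthonormal teacher, its training dynamics have been studied since 1995. To our knowledge it has remained open whether this loss has any local minimum other than the global ones.
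We prove that it does.
For every fixed $\Gamma$, all large $k$ and every width $k\le n\le\Gamma k$, there is a local minimum, enclosed by a loss barrier, whose loss is at least $1-\varepsilon$ times that of the best linear predictor.
The result holds both for trained outgoing weights and for the soft committee machine of Saad and Solla.
We start from the copy-average construction for under-parameterized students, in which student neurons average disjoint groups of teacher neurons, and we let the groups overlap according to a finite geometry.
The averaging neurons then outnumber the teacher neurons and hold each other in place.
The same construction shows that least-squares decomposition of the orthogonal tensor $\sum_{j\le k}e_j^{\otimes3}$ has spurious local minima for every number of components between $k$ and a constant times $k^{4/3}$.
\end{abstract}

\section{Introduction}

A shallow erf network that learns from a teacher with orthonormal incoming vectors is one of the oldest solvable models of neural network training \cite{biehl1995,saad1995}.
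Its loss has many non-optimal critical points, which appear as plateaus in the learning curve \cite{biehl1996}.
If the student is at least as wide as the teacher, the trajectories reported in these studies eventually leave the plateaus, and the student neurons specialize to the teacher neurons.
One may therefore suspect that all non-optimal critical points are saddles, at least once the student is a few times wider than the teacher.
For ReLU networks, spurious local minima are known to exist \cite{safran2018}. For erf networks we know of neither an example nor a proof that there is none.

We answer this question with an idea from the opposite regime $n<k$.
\c{S}im\c{s}ek, Bendjeddou, Gerstner and Brea \cite{simsek2023} partition the teacher neurons into groups and give each group one student neuron, which copies or averages it.
Because erf is odd and the groups are orthogonal, these small problems decouple, and the concatenation of their solutions is a critical point.
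Each of their building blocks has at most as many student neurons as teacher neurons.
To reach $n\ge k$ we need a block that keeps many student neurons busy with few teacher neurons, so that none is left for the rest of the teacher.

Our block consists of averages over \emph{overlapping} groups.
The student neurons are indexed by the points of $\F_q^4$ and the teacher neurons by a family of affine hyperplanes. Each student neuron averages the hyperplanes through its point.
Together these averages reproduce the cubic component of the teacher almost perfectly, although none of them resembles a teacher neuron.
The cancellations that achieve this are rigid, so every small step towards specialization increases the loss.
We obtain the following results.
\begin{itemize}
\item We extend the concatenation principle from critical points to local minima. Local minima of the nonlinear part of the loss can be concatenated, and the linear part only displaces each neuron slightly (Theorem~\ref{thm:glue}).
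\item We prove that the overlapping averages are rigid (Lemma~\ref{lem:rigid}) and give such a local minimum (Theorem~\ref{thm:block}).
\item We deduce that no constant factor of over-parameterization removes the spurious minima of erf networks, whether the outgoing weights are trained or fixed (Theorem~\ref{thm:main}). For fixed outgoing weights they occur even at widths $n\approx k^{40/27}$ (Corollary~\ref{cor:poly}).
\item We obtain spurious minima for the decomposition of an orthogonal third-order tensor, with up to order $k^{4/3}$ components (Theorem~\ref{thm:tensor}).
\end{itemize}
No proof relies on numerical computation.

\subsection{Related Work}

The dynamics of erf students were reduced to equations for order parameters in \cite{biehl1995,saad1995}, and the reduction was made rigorous in \cite{goldt2019}, where both layers are trained.
These equations are integrated numerically or linearized at particular fixed points, which does not decide whether other stable points exist.
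Recent experiments examine how the success of training depends on the width and on the geometry of the teacher \cite{martinelli2024,sandbrink2026}.
The closest evidence is due to Huang, Loureiro and Sarao Mannelli \cite{huang2026}, who numerically find local minima for erf at $n=k=12$ when the student's incoming vectors are constrained to a sphere. We impose no such constraint.

For ReLU and an orthonormal teacher, Safran and Shamir \cite{safran2018} certified spurious minima by computer.
Arjevani and Field \cite{arjevani2021,arjevani2022} constructed infinite families by symmetry and studied how one or two extra neurons turn them into saddles.
Zimmermann et al.\ \cite{zimmermann2026} obtain benign landscapes for coplanar teachers by adding a skip connection.
For sigmoidal networks, bad minima and valleys are known for specially chosen data or targets \cite{auer1995,venturi2019}.
Local minima can also arise by duplicating a neuron, under a definiteness condition, but these are joined to saddles by paths of constant loss \cite{fukumizu2000}. Ours are surrounded by a barrier.

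The population loss is a sum of tensor approximation errors \cite{ge2018}.
For orthogonal tensors, Ge et al.\ \cite{ge2015} left the landscape of the reconstruction error undecided (at order four, with unit vectors) and analyzed another objective.
Arjevani and Vinograd \cite{vinograd2023} construct families of critical points at order three, and Wang et al.\ \cite{wang2020} give a bad local minimum for a specially built tensor.
We know of no earlier spurious minimum of the unconstrained Frobenius loss for $\sum_je_j^{\otimes 3}$.

The combinatorial ingredients are classical. Ovoids give orthogonal arrays of strength three and related spherical 3-designs \cite{hirschfeld1985,cameron1978}, and orthogonal arrays are used to match moments in cubature \cite{victoir2004}.
Our contribution on this side is the rigidity estimate.

\section{Setup}

\textbf{Neural network:} The student is $f(x)=\sum_{i=1}^na_i\sigma(w_i\cdot x)$ with $w_i\in\R^d$ and $\sigma(s)=\operatorname{erf}(s/\sqrt2)$.
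In the \emph{two-layer model}, all $a_i$ and $w_i$ are parameters.
In the \emph{committee machine}, $a_i=1$ and only the $w_i$ are parameters.

\textbf{Teacher network:} The teacher is $f^*(x)=\sum_{j=1}^k\sigma(r\,e_j\cdot x)$, where $d\ge k$, the $e_j$ are orthonormal and $r>0$ is fixed.
The unit-orthonormal teacher has $r=1$.

\textbf{Loss function:} The loss is $L=\E_{x\sim\mathcal N(0,I_d)}[(f(x)-f^*(x))^2]$.
For $n\ge k$ its minimum is zero in both models, since surplus neurons can take $w_i=0$.
We write $\Llin$ for the loss of the best linear predictor.

\textbf{Traps:} A \emph{trap} is a compact set $K$ of parameters with $\min_KL<\min_{\partial K}L$.
Every minimizer of $L$ on $K$ is a local minimum of $L$.
A continuous path with non-increasing loss that starts near such a minimizer never leaves $K$. In particular, gradient flow stays in $K$ from an open set of initializations.

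\textbf{Notation:} We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\sym$ for the symmetrization of a tensor, $\one=\sum_{j\le k}e_j$ and $T=\sum_{j\le k}e_j^{\otimes3}$.
Third-order tensors are also viewed as trilinear forms.

\section{Foundations \& Moment Formulation}

Let $\tau=r^2/(1+r^2)$ and $z=w/\sqrt{\tau(1+\|w\|^2)}$.
This is a diffeomorphism from $\R^d$ onto the open ball of radius $\tau^{-1/2}$, and it sends $re_j$ to $e_j$.
The interaction of two neurons \cite{saad1995} becomes a function of one dot product:
\[
\E[\sigma(w\cdot x)\sigma(w'\cdot x)]=g(z\cdot z'),\qquad g(s)=\frac2\pi\arcsin(\tau s)=\sum_{\ell\text{ odd}}c_\ell s^\ell,\qquad c_\ell>0 .
\]
Expanding the square gives
\begin{equation}\label{eq:split}
L=c_1\Big\|\sum_ia_iz_i-\one\Big\|^2+N,\qquad
N=\sum_{\ell\ge3\text{ odd}}c_\ell\Big\|\sum_ia_iz_i^{\otimes\ell}-\sum_je_j^{\otimes\ell}\Big\|^2 .
\end{equation}
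We call $N$ the \emph{nonlinear loss}.
Since $\E[x_1\sigma(rx_1)]^2=c_1$, we have $\Llin=k(g(1)-c_1)$.
For $r=1$ this is $k(\frac13-\frac1\pi)$, which is within $O(1/k)$ of the loss of the best student with a single neuron \cite[Corollary 5.2]{simsek2023}.

The formulation also covers the \emph{tensor model}, where $g(s)=s^3$, $a_i=1$ and $z_i\in\R^d$. There $L=N=\|\sum_iz_i^{\otimes3}-T\|^2$.

To isolate the cubic term when all $a_i>0$, set $u_i=a_i^{1/3}z_i$ and $t_i=a_i^{-2/3}$.
Then $a_iz_i^{\otimes(2\nu+3)}=t_i^\nu u_i^{\otimes(2\nu+3)}$. With $\gamma(\omega,s)=\sum_{\nu\ge1}c_{2\nu+3}\,\omega^\nu s^{2\nu+3}$ we obtain
\begin{align}
N&=c_3E+V+\text{const},\qquad E=\Big\|\sum_iu_i^{\otimes3}-T\Big\|^2,\notag\\
V&=\underbrace{\sum_i\gamma(t_i^2,\|u_i\|^2)}_{\text{self terms}}
+\underbrace{\sum_{i\ne i'}\gamma(t_it_{i'},u_i\cdot u_{i'})}_{\text{pair terms}}
-\underbrace{2\sum_{i,j}\gamma(t_i,u_i\cdot e_j)}_{\text{teacher terms}}.\label{eq:V}
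\end{align}
The $t_i$ are free in the two-layer model and equal to one in the committee machine. In the tensor model $V=0$.

\section{Concatenation of Stable Blocks}

In \cite{simsek2023}, concatenation preserves criticality because each averaging neuron matches the linear component of its group exactly.
Our blocks lack this property. We therefore concatenate minima of $N$, and restore the linear term afterwards.

\begin{definition}
A \emph{stable block} of size $(n',k')$ is a configuration of $n'$ student neurons, with $a_i>0$ and $z_i\in\operatorname{span}(e_1,\dots,e_{k'})$, that is a critical point of $N$ for the teacher with $k'$ neurons and has positive definite Hessian in every input dimension $d\ge k'$.
\end{definition}

Two examples exist in all three models.
The \emph{empty block} has size $(0,1)$ and $N=g(1)-c_1$.
The \emph{copy block} has size $(1,1)$, with $z_1=e_1$, $a_1=1$ and $N=0$.
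Its Hessian is positive definite: a variation of $u_1$ changes the third moment to first order, and a variation of $t_1$ alone changes the fifth.

A \emph{concatenation} $\theta^0$ places stable blocks on the parts of a partition of the teacher neurons.
In this section the coordinates of neuron $i$ are $\theta_i=(a_i,a_iz_i)$ in the two-layer model and $\theta_i=z_i$ otherwise.
We fix a finite list of stable blocks. Constants may depend on this list and on $r$, but not on $n$, $k$ or $d$.

\begin{lemma}\label{lem:decouple}
Let $\theta^0$ be a concatenation of blocks $b$ from the list, with nonlinear losses $N_b$.
If $\Delta=\sum_i\|\delta_i\|^3$ is below a positive constant, then
\[
N(\theta^0+\delta)=\sum_bN_b+\delta^\top H\delta+O(\Delta),
\]
where $H$ is block diagonal with one diagonal block for each $b$, and $cI\preceq H\preceq CI$ for constants $c,C>0$.
\end{lemma}

\begin{theorem}\label{thm:glue}
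If $n\ge k$ and $k$ is large enough, then for every such concatenation the loss $L$ has a trap on which
\[
\max_i\|\theta_i-\theta_i^0\|=O(n^{-1/6})\qquad\text{and}\qquad L\ge\sum_bN_b-O(n^{-1/2}).
\]
\end{theorem}

\textit{Proof Sketch.} Different blocks interact in $N$ only at third order, which gives the lemma.
The linear residual of $\theta^0$ has norm $O(\sqrt k)$. All $n$ neurons share the task of cancelling it, so each moves by only $O(n^{-1/2})$.
The full proofs are in Appendix~\ref{app:glue}.

\section{Spurious Minima of Over-parameterized Networks}

Subsection~\ref{sec:one} constructs stable blocks in which the student neurons outnumber the teacher neurons by any desired factor. Subsection~\ref{sec:many} concatenates them with copy blocks and empty blocks.

\subsection{One-Block Network}\label{sec:one}

Let $q$ be a large prime and let $\cO$ be an elliptic quadric in the projective space $\mathrm{PG}(3,q)$.
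We use the following standard facts \cite{hirschfeld1985}.
The set $\cO$ has $q^2+1$ points, no three of which are collinear.
Every plane meets it in $1$ or $q+1$ points.
Every point outside $\cO$ lies on $q(q-1)/2$ secants, that is, lines containing two points of $\cO$.

We choose a subset $\cP\subseteq\cO$ with $m$ points and write $\rho=m/q^2$.
For the two-layer and tensor models we take $\cP=\cO$, so $\rho\sim1$.
The committee machine cannot trade the norm of a neuron against its outgoing weight, and needs a sparser set with $\rho\sim q^{-3/10}$.

\begin{lemma}\label{lem:cap}
For large $q$, the following properties hold for $\cP=\cO$, and also for some $\cP\subset\cO$ with $\rho\sim q^{-3/10}$:
\begin{enumerate}
\item[(i)] every plane contains at most $m/q+q^{3/8}$ points of $\cP$;
\item[(ii)] every point outside $\cO$ lies on at least $\rho^2q^2/4$ lines containing two points of $\cP$.
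\end{enumerate}
\end{lemma}

Represent each $p\in\cP$ by a vector of $\F_q^4$.
The block has $k=mq$ teacher neurons $e_{p,v}$, indexed by $(p,v)\in\cP\times\F_q$, and $n=q^4$ student neurons, indexed by $y\in\F_q^4$.
Let $\Pi_p$ be the orthogonal projection onto the vectors in $\operatorname{span}(e_{p,v}:v\in\F_q)$ whose coordinates sum to zero.
Put $\Pi=\sum_p\Pi_p$ and $\bar e_j=\Pi e_j$.
Student $y$ will be close to the centered, rescaled average
\[
\xi_y=\frac1q\sum_{p\in\cP}\bar e_{p,\,p\cdot y}.
\]
For uniformly random $y$ the summands have mean zero. Any three of them are independent, because no three points of $\cP$ are collinear. Hence
\begin{equation}\label{eq:moments}
\sum_y\xi_y=0,\qquad\sum_y\xi_y^{\otimes2}=q\Pi,\qquad\sum_y\xi_y^{\otimes3}=\bar T:=\sum_j\bar e_j^{\otimes3}.
\end{equation}
The tensor $\bar T$ is an orthogonal projection of $T$ and retains a fraction $1-O(1/q)$ of its squared norm.

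We next show that this decomposition of $\bar T$ cannot be deformed.
Let $\cH\subset\F_q^4$ consist of the non-zero multiples of the points of $\cP$, and let $\cH^0$ consist of those of the points of $\cO\setminus\cP$.
A perturbation is a function $y\mapsto\delta_y\in\R^d$ on $\F_q^4$.
Write $\delta=\delta'+\delta^0$, where $\delta^0$ is the part with Fourier frequencies in $\cH^0$.
If $\cP=\cO$, then $\delta'=\delta$.

\begin{lemma}\label{lem:rigid}
For large $q$, every $d\ge k$ and every perturbation $\delta$,
\[
\Big\|\sym\sum_y\delta_y\otimes\xi_y\otimes\xi_y\Big\|^2\ \ge\ \frac1{6q}\sum_y\|\delta_y'\|^2 .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:rigid}.

\begin{theorem}\label{thm:block}
Fix $r>0$ and one of the three models. For every large prime $q$ there is a stable block of size $(q^4,mq)$, where $mq\le q^3+q$.
In it, the correlation between any student neuron and any teacher neuron is $O(q^{-17/20})$.
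\end{theorem}

\textit{Proof Sketch.} Symmetry gives an exact critical point with $u_y\approx\xi_y$.
By Lemma~\ref{lem:rigid}, the cubic term has curvature at least of order $1/q$ along $\delta'$, whereas the negative curvature caused by the residual is $o(1/q)$.
The self terms in Eq.~\ref{eq:V} stabilize the remaining directions: the $t_y$ in the two-layer model, and $\delta^0$ in the committee machine.
The full proof is in Appendix~\ref{app:block}.

\medskip
For the committee machine, the same proof tolerates the linear term directly (Appendix~\ref{app:poly}).

\begin{corollary}\label{cor:poly}
For every $r>0$ and every large prime $q$, there is a teacher width $k\sim q^{27/10}$ for which the committee machine with $n=q^4\sim k^{40/27}$ neurons has a non-global local minimum with positive definite Hessian.
\end{corollary}

\subsection{Multi-Block Network}\label{sec:many}

\begin{theorem}\label{thm:main}
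Fix $r>0$, $\Gamma\ge1$ and $\varepsilon\in(0,1)$.
There is $k_0$ such that, for all $d\ge k\ge k_0$ and all $k\le n\le\Gamma k$, both the two-layer model and the committee machine have a trap on which
\[
L\ge(1-\varepsilon)\Llin .
\]
In particular, both have spurious local minima.
On the trap, all student neurons except a number bounded independently of $k$ have correlation at most $\varepsilon$, in absolute value, with every teacher neuron.
\end{theorem}

\begin{proof}
Fix a prime $q\ge4\Gamma/\varepsilon$ for which Theorem~\ref{thm:block} applies with correlations at most $\varepsilon/2$.
Take $\lfloor n/q^4\rfloor$ blocks from that theorem. They occupy at most $2n/q\le\varepsilon k/2$ teacher neurons.
Put the remaining student neurons, fewer than $q^4$, into copy blocks.
At least $(1-\varepsilon/2)k-q^4$ teacher neurons are left, and we put them into empty blocks.
Each empty block has $N_b=\Llin/k$, and all other blocks have $N_b\ge0$.
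For large $k$ both claims follow from Theorem~\ref{thm:glue}.
\end{proof}

For $r=1$, a student with $\Gamma k$ neurons can thus be stuck at essentially the loss that one averaging neuron already achieves.
The tensor model has no linear term, so there we can mix blocks of unbounded sizes.

\begin{theorem}\label{thm:tensor}
There is an absolute constant $C_0$ such that, whenever $d\ge k>C_0n^{3/4}$, the function
\[
(z_1,\dots,z_n)\mapsto\Big\|\sum_{i=1}^nz_i^{\otimes3}-\sum_{j=1}^ke_j^{\otimes3}\Big\|^2
\]
has a local minimum with positive definite Hessian and value at least $k-C_0n^{3/4}$.
For $k\le n<(k/C_0)^{4/3}$ this minimum is spurious.
\end{theorem}

\begin{proof}
Let $q_0$ be a prime from which on Theorem~\ref{thm:block} holds.
While $n'\ge q_0^4$ student neurons are unassigned, form a block with the largest prime $q$ such that $q^4\le n'$.
It uses at most $2(n')^{3/4}$ teacher neurons and, by Bertrand's postulate, at least $n'/16$ student neurons.
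Put the last student neurons, fewer than $q_0^4$, into copy blocks.
Summing a geometric series shows that at most $C_0n^{3/4}$ teacher neurons are used.
The others go into empty blocks, each of which has loss one.
Since $L=N$, Lemma~\ref{lem:decouple}, applied to the list of blocks just used, gives the claim.
\end{proof}

\section{Conclusion \& Future Directions}

The loss of an erf student learning from an orthonormal teacher is not benign, either at the teacher's width or at any fixed multiple of it.
Concatenation, introduced to describe the good solutions of narrow students, also produces bad solutions of wide students once the averaged groups may overlap.

Our results are about existence, and the sizes required by the proofs are very large.
We do not claim that random initialization reaches these minima, so there is no conflict with the success of training in simulations.
The results do show that a proof of that success must use the initialization or the dynamics.
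It remains open how small a teacher with spurious minima can be, whether some polynomial width removes them all, and whether the construction extends to other odd activation functions such as tanh.

\appendix

\section{Summary of Results}

\begin{center}
\begin{tabular}{llll}
\toprule
Model & Student widths & Loss at the minimum & Result\\
\midrule
Two-layer erf network & all $k\le n\le\Gamma k$ & $\ge(1-\varepsilon)\Llin$ & Theorem~\ref{thm:main}\\
Committee machine & all $k\le n\le\Gamma k$ & $\ge(1-\varepsilon)\Llin$ & Theorem~\ref{thm:main}\\
Committee machine & $n\sim k^{40/27}$, infinitely many $k$ & $>0$ & Corollary~\ref{cor:poly}\\
Tensor model & all $k\le n<(k/C_0)^{4/3}$ & $\ge k-C_0n^{3/4}$ & Theorem~\ref{thm:tensor}\\
\bottomrule
\end{tabular}
\end{center}

\section{Concatenation of Stable Blocks}\label{app:glue}

\subsection{Proof of Lemma~\ref{lem:decouple}}

Regard teacher neuron $j$ as an additional, unperturbed neuron with $z=e_j$ and $a=-1$.
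With $\tilde g(s)=g(s)-c_1s$, we have $N=\sum_{i,l}a_ia_l\,\tilde g(z_i\cdot z_l)$, where the sum runs over all ordered pairs of student and teacher neurons.

The pairs within block $b$ add up to the nonlinear loss of that block. By Taylor's theorem it equals
\[
N_b+\delta_b^\top H_b\delta_b+O\Big(\sum_{i\in b}\|\delta_i\|^3\Big),\qquad cI\preceq H_b\preceq CI .
\]
The constants do not depend on $d$. Indeed, for a block of size $(n',k')$, an orthogonal map fixing its teacher vectors moves any perturbation into a fixed subspace of dimension at most $k'+n'$, and this map preserves the loss of the block.

For pairs in different blocks, let $\zeta_i=z_i-z_i^0$, so that $\|\zeta_i\|=O(\|\delta_i\|)$. Since $z_i^0\cdot z_l^0=0$,
\[
z_i\cdot z_l=z_i^0\cdot\zeta_l+\zeta_i\cdot z_l^0+\zeta_i\cdot\zeta_l .
\]
The blocks have bounded size and lie in orthogonal subspaces, so $\sum_i|z_i^0\cdot\zeta|^3=O(\|\zeta\|^3)$ for every $\zeta$.
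The $a_i$ are bounded and $\tilde g(s)=O(|s|^3)$.
These pairs therefore contribute $O(\Delta+\Delta^2)=O(\Delta)$ in total. \qed

\subsection{Proof of Theorem~\ref{thm:glue}}

Let $\mu=\sum_ia_i^0z_i^0-\one$, with the sum over student neurons.
The blocks contribute bounded, mutually orthogonal vectors to $\mu$, so $\|\mu\|^2=O(k)$.
In our coordinates the linear residual at $\theta^0+\delta$ is exactly $\mu+\Sigma\delta$, where $\Sigma$ adds up the vector components of the $\delta_i$.
By Eq.~\ref{eq:split} and Lemma~\ref{lem:decouple},
\begin{equation}\label{eq:model}
L(\theta^0+\delta)=\sum_bN_b+Q(\delta)+O(\Delta),\qquad Q(\delta)=\delta^\top H\delta+c_1\|\mu+\Sigma\delta\|^2 .
\end{equation}

Let $\delta^*$ minimize $Q$.
Shifting every vector component by $-\mu/n$ shows that $Q(\delta^*)\le C\|\mu\|^2/n=O(1)$. Hence $\|H\delta^*\|=O(1)$.
Stationarity gives $H\delta^*=-\Sigma^\top\lambda$ with $\lambda=c_1(\mu+\Sigma\delta^*)$.
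As $\|\Sigma^\top\lambda\|^2=n\|\lambda\|^2$, we get $\|\lambda\|=O(n^{-1/2})$.
The matrix $H$ is block diagonal and each block has boundedly many neurons, so $\|\delta_i^*\|=O(n^{-1/2})$ for every $i$.

Let $K=\{\theta^0+\delta:\|\delta-\delta^*\|\le n^{-1/6}\}$. On $K$,
\[
\Delta\le4\sum_i\|\delta_i^*\|^3+4\|\delta-\delta^*\|^3=O(n^{-1/2}).
\]
For large $n$ the set $K$ thus lies in the coordinate domain, and Eq.~\ref{eq:model} applies.
On $\partial K$ we have $Q(\delta)\ge Q(\delta^*)+cn^{-1/3}$. This gap exceeds the error term, so $K$ is a trap.
The bound on $L$ follows from $Q\ge0$. \qed

\section{Rigidity of Overlapping Averages}\label{app:rigid}

\subsection{Proof of Lemma~\ref{lem:cap}}

For $\cP=\cO$ the claims follow from the listed properties of $\cO$.
For the sparse set, keep each point of $\cO$ independently with probability $q^{-3/10}$.
By Chebyshev's inequality, $|m-q^{17/10}|\le q$ with probability tending to one.

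The number of kept points in a plane is binomial with mean at most $q^{7/10}+1$.
By the Chernoff bound, it exceeds $q^{7/10}+\frac12q^{3/8}$ with probability $\exp(-\Omega(q^{1/20}))$.
The secants through a point outside $\cO$ meet $\cO$ in disjoint pairs. The number of surviving pairs is therefore binomial with mean asymptotic to $\frac12q^{7/5}$, and it falls below $\frac13q^{7/5}$ with probability $\exp(-\Omega(q^{7/5}))$.
A union bound over the $O(q^3)$ planes and points finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:rigid}}

Let $Z=\sum_y\delta_y\otimes\xi_y\otimes\xi_y$, and let $Z^\top$ be $Z$ with its first two indices exchanged.
Because $Z$ is symmetric in its last two indices,
\begin{equation}\label{eq:sym}
3\|\sym Z\|^2=\|Z\|^2+2\langle Z,Z^\top\rangle .
\end{equation}

\textit{The first term.} Let $\chi(v)=e^{2\pi\mathrm iv/q}$. The Gram matrix of the $\xi_y$ is
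\[
G_{yy'}=\frac1{q^2}\Big(\#\{p\in\cP:p\cdot(y-y')=0\}-\frac mq\Big)=\frac1{q^3}\sum_{h\in\cH}\chi(h\cdot(y-y')).
\]
We have $\|Z\|^2=\sum_{y,y'}G_{yy'}^2\,\delta_y\cdot\delta_{y'}$.
The characters diagonalize the matrix $(G_{yy'}^2)$. Its eigenvalue at frequency $h$ is $q^{-2}\#\{(h_1,h_2)\in\cH^2:h_1+h_2=h\}$.
Since no three points of $\cO$ are collinear, this equals $(q-2)/q^2$ on $\cH$ and zero on $\cH^0$.
At $h=0$ it equals $\rho(q-1)\ge\rho^2/2$. At all other frequencies it is at least $\rho^2/2$, by Lemma~\ref{lem:cap}(ii).

Thus $\delta^0$ does not contribute to $Z$.
The functions with frequencies in $\cH$ are exactly the linear functions of $\xi_y$. We can therefore write
\[
\delta'_y=A\xi_y+\eta_y,
\]
where $A=A\Pi$ and $\eta$ has no frequencies in $\cH\cup\cH^0$.
All parts are real, because the frequency sets are symmetric.
In particular $\sum_y\eta_y\xi_y^\top=0$, and
\begin{equation}\label{eq:first}
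\|\delta'\|^2=q\|A\|^2+\|\eta\|^2,\qquad\|Z\|^2\ge\Big(1-\frac2q\Big)\|A\|^2+\frac{\rho^2}2\|\eta\|^2 .
\end{equation}
By Eq.~\ref{eq:moments}, $Z=Z_A+Z_\eta$, where
\[
Z_A=\sum_j\zeta_j\otimes\bar e_j\otimes\bar e_j,\qquad Z_\eta=\sum_y\eta_y\otimes\xi_y\otimes\xi_y,\qquad\zeta_j=A\bar e_j .
\]
Note that $\sum_j\|\zeta_j\|^2=\|A\|^2$. We bound the three parts of $\langle Z,Z^\top\rangle$ in turn.

\textit{The part quadratic in $\eta$.}
Let $X_{yy'}=\eta_y\cdot\xi_{y'}$ and $\kappa=q^{-13/8}$.
By Lemma~\ref{lem:cap}(i), $G_{yy'}\le\kappa$ for $y\ne y'$.
Moreover $\sum_{y,y'}X_{yy'}X_{y'y}=\tr[(\sum_y\eta_y\xi_y^\top)^2]=0$.
Using $X_{yy'}X_{y'y}\le\frac12(X_{yy'}^2+X_{y'y}^2)$, with equality for $y=y'$, we get
\begin{align*}
\langle Z_\eta,Z_\eta^\top\rangle&=\sum_{y,y'}(G_{yy'}-\kappa)X_{yy'}X_{y'y}\\
&\ge\sum_{y,y'}(G_{yy'}-\kappa)X_{yy'}^2
=\sum_y\big[\bar T(\xi_y,\eta_y,\eta_y)-\kappa q\|\Pi\eta_y\|^2\big].
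\end{align*}
The coordinates $\xi_{yj}=\xi_y\cdot e_j$ take only the values $(q-1)/q^2$ and $-1/q^2$.
So $\bar T(\xi_y,\eta_y,\eta_y)=\sum_j\xi_{yj}(\bar e_j\cdot\eta_y)^2\ge-q^{-2}\|\eta_y\|^2$, and
\[
\langle Z_\eta,Z_\eta^\top\rangle\ge-2q^{-5/8}\|\eta\|^2 .
\]

\textit{The part quadratic in $A$.}
The diagonal entries of $\Pi$ are non-negative, and the other entries are $0$ or $-1/q$. Hence
\[
\langle Z_A,Z_A^\top\rangle=\sum_{j,l}\Pi_{jl}(\zeta_j\cdot\bar e_l)(\zeta_l\cdot\bar e_j)\ge-\frac1q\sum_{j,l}(\zeta_j\cdot\bar e_l)^2\ge-\frac1q\|A\|^2 .
\]

\textit{The mixed part.}
Both values of $\xi_{yj}$ satisfy $\xi_{yj}^2=\frac{q-2}{q^2}\xi_{yj}+\frac{q-1}{q^4}$.
Also $\bar T(e_j,\zeta,\zeta)=\sum_l\Pi_{jl}(\bar e_l\cdot\zeta)^2\le\|\zeta\|^2$. Therefore, for every $\zeta$,
\[
\sum_y\xi_{yj}^2(\zeta\cdot\xi_y)^2=\frac{q-2}{q^2}\bar T(e_j,\zeta,\zeta)+\frac{q-1}{q^3}\|\Pi\zeta\|^2\le\frac1q\|\zeta\|^2 .
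\]
The Cauchy--Schwarz inequality now gives
\[
|\langle Z_A,Z_\eta^\top\rangle|=\Big|\sum_{j,y}\xi_{yj}(\zeta_j\cdot\xi_y)(\bar e_j\cdot\eta_y)\Big|\le q^{-1/2}\|A\|\,\|\eta\| .
\]

Insert these bounds into Eq.~\ref{eq:sym} and use $4q^{-1/2}\|A\|\|\eta\|\le\frac14\|A\|^2+\frac{16}q\|\eta\|^2$. This yields
\[
3\|\sym Z\|^2\ge\Big(\frac34-\frac4q\Big)\|A\|^2+\Big(\frac{\rho^2}2-4q^{-5/8}-\frac{16}q\Big)\|\eta\|^2 .
\]
We have $\rho^2\ge(1-o(1))q^{-3/5}$ and $3/5<5/8$. For large $q$ the right-hand side is thus at least $\frac12\|A\|^2+\frac1{2q}\|\eta\|^2=\frac1{2q}\|\delta'\|^2$. \qed

\section{The One-Block Network}\label{app:block}

We prove Theorem~\ref{thm:block} in the coordinates $(u,t)$ of Eq.~\ref{eq:V}. Criticality and positive definiteness at a critical point do not depend on the choice of coordinates.
Throughout, $q\to\infty$, and the constants $c,C>0$ depend only on $r$.
For the tensor model, all statements about $V$ and $t$ are to be omitted.

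\subsection{The Symmetric Family}

The maps $y\mapsto\lambda y+y_0$, with $\lambda\in\F_q\setminus\{0\}$, permute the student neurons.
Let them act on the teacher neurons by $(p,v)\mapsto(p,\lambda v+p\cdot y_0)$.
The function $N$ is invariant under this orthogonal action, and under the reflection that negates the orthogonal complement of the teacher's span.
The configurations fixed by all these maps are exactly
\begin{equation}\label{eq:family}
u_y=\tilde u_y+\beta,\qquad\tilde u_y=\frac1q\sum_p\alpha_p\,\bar e_{p,\,p\cdot y},\qquad t_y=t,
\end{equation}
where $\alpha_p\in\R$, and $\beta$ lies in the teacher's span with $\Pi\beta=0$.
At such a configuration the gradient is also fixed. So a critical point within the family is a critical point of $N$, for every $d$ \cite{palais1979}.

We minimize $N$ over the compact region
\[
|\alpha_p-1|\le q^{-1/6},\qquad\|\beta\|\le\frac2{q\sqrt k},\qquad
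\begin{cases}0\le t\le1/q&\text{(two-layer model)},\\ t=1&\text{(committee machine)}.\end{cases}
\]
Eq.~\ref{eq:V} extends smoothly to $t=0$, and we exclude this value below.
Since $k=\rho q^3$, we have $k^{-1/2}=O(q^{-27/20})$ and $\|\beta\|=o(q^{-2})$.

Write $s_{yy'}=u_y\cdot u_{y'}$ and $u_{yj}=u_y\cdot e_j$. As in Eq.~\ref{eq:moments},
\[
B:=\sum_y\tilde u_y^{\otimes2}=q\sum_p\alpha_p^2\Pi_p,\qquad\|B\|\sim q\sqrt k .
\]
The following estimates hold uniformly on the region:
\begin{equation}\label{eq:basic}
\|u_y\|^2\sim\rho,\qquad u_{yj}=O(1/q),\qquad\sum_yu_yu_y^\top\preceq2qI,\qquad s_{yy'}=O(\rho/q)\ \ (y\ne y').
\end{equation}
The third follows from $\sum_yu_yu_y^\top=B+n\beta\beta^\top$.
The fourth follows from
\[
s_{yy'}=q^{-2}\sum_p\alpha_p^2\big(1_{\{p\cdot(y-y')=0\}}-1/q\big)+\|\beta\|^2
\]
and Lemma~\ref{lem:cap}(i). Consequently,
\begin{equation}\label{eq:sums}
\sum_{y'\ne y}s_{yy'}^4=O(\rho^3/q),\qquad\sum_{y'\ne y}|s_{yy'}|^5=O(q^{-2}),\qquad\sum_j|u_{yj}|^5=O(q^{-3}).
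\end{equation}
In both network models,
\begin{equation}\label{eq:small}
t\rho=o(1),\qquad t^2\rho^4=O(q^{-6/5}),\qquad t^2\rho^3/q=O(q^{-19/10}).
\end{equation}
In particular $\|z_y\|^2=t\|u_y\|^2=o(1)$, so every point of the region with $t>0$ corresponds to a network with finite weights.

Finally, $\gamma(\omega,s)=\omega s^5\varphi(\omega s^2)$ with $\varphi$ analytic near zero.
All arguments in Eq.~\ref{eq:V} satisfy $0\le\omega\le1$, $|s|\le2$ and $\omega s^2=o(1)$. Hence
\begin{equation}\label{eq:gamma}
\gamma_\omega,\ \gamma_{\omega\omega}=O(|s|^5),\qquad\gamma_{\omega s}=O(s^4),\qquad\gamma_s=O(\omega s^4),\qquad\gamma_{ss}=O(\omega|s|^3).
\end{equation}

\subsection{The Minimizer Is Interior}

We show that the outward derivative of $N$ is positive on each part of the boundary.
Let $\bar T_p=\sum_v\bar e_{p,v}^{\otimes3}$. Then $\|\bar T_p\|^2=\langle\bar T_p,T\rangle=(q-1)(q-2)/q$, and
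\begin{equation}\label{eq:third}
\sum_yu_y^{\otimes3}=\sum_p\alpha_p^3\bar T_p+3\sym(\beta\otimes B)+n\beta^{\otimes3}.
\end{equation}
The terms on the right are mutually orthogonal, so
\[
E=k+\frac{(q-1)(q-2)}q\sum_p(\alpha_p^6-2\alpha_p^3)+3\|\beta\|^2\|B\|^2-6\sum_j\beta_jB_{jj}+n^2\|\beta\|^6-2n\sum_j\beta_j^3 .
\]

\textit{The faces $\alpha_p=1\pm q^{-1/6}$.}
The terms of $E$ containing $\beta$ have $\alpha_p$-derivative $O(1)$. So $\partial E/\partial\alpha_p=\pm(18+o(1))q^{5/6}$.
The $\alpha_p$-derivatives of $\|u_y\|^2$ and $s_{yy'}$ are $O(q^{-2})$, and that of $u_y$ has $\ell_1$-norm $O(1/q)$.
By Eqs.~\ref{eq:basic}--\ref{eq:gamma}, the self, pair and teacher terms give
\[
\frac{\partial V}{\partial\alpha_p}=O\big(nt^2\rho^4q^{-2}+nt^2\rho^3q^{-3}+nq^{-5}\big)=O(q^{4/5}).
\]
This is of smaller order than $q^{5/6}$.

\textit{The sphere $\|\beta\|=2/(q\sqrt k)$.}
Apply the operator $\beta\cdot\nabla_\beta$.
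Here $\|\beta\|\|B\|\to2$ and $n\|\beta\|^3\to0$. So the derivative of $E$ is at least
\[
6\|\beta\|^2\|B\|^2-6\|\beta\|\|B\|-o(1)=12-o(1).
\]
The self and pair terms contribute $O(n\|\beta\|^2)=o(1)$, and the teacher terms contribute $O(nq^{-3}\|\beta\|)=o(1)$.

\textit{The faces $t=0$ and $t=1/q$ of the two-layer model.}
At $t=0$ we have $\partial V/\partial t=-2c_5\sum_{y,j}u_{yj}^5$.
Each $u_y$ has $m$ coordinates that are at least $1/(2q)$, and its other $m(q-1)$ coordinates are $O(q^{-2})$. So this derivative is negative.
At $t=1/q$ the self terms contribute at least $c_5n/q$, while the pair and teacher terms contribute $O(nq^{-3})$. So there the derivative is positive.

The minimizer is therefore interior, and it is a critical point of $N$.
By Eq.~\ref{eq:basic}, its student-teacher correlations are $O(q^{-1}\rho^{-1/2})=O(q^{-17/20})$.

\subsection{The Hessian Is Positive Definite}\label{app:hess}

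We prove this at every point of the region.
Let a double prime denote the second derivative in an arbitrary direction $(\delta_y,\vartheta_y)_y$, where $\delta_y\in\R^d$ perturbs $u_y$ and $\vartheta_y$ perturbs $t_y$.
Outside the two-layer model, $\vartheta=0$.

\textit{The cubic term.} With the residual $R=\sum_yu_y^{\otimes3}-T$,
\[
\tfrac12E''=9\Big\|\sym\sum_y\delta_y\otimes u_y\otimes u_y\Big\|^2+6\sum_yR(u_y,\delta_y,\delta_y).
\]
We have $\tilde u_y=M\xi_y$ for a diagonal matrix $M$ with entries $1+o(1)$.
Lemma~\ref{lem:rigid}, applied to $M^{-1}\delta$, gives $\|\sym\sum_y\delta_y\otimes\tilde u_y\otimes\tilde u_y\|^2\ge\|\delta'\|^2/(7q)$.
Replacing $\tilde u_y$ by $u_y$ changes this tensor, in norm, by at most
\[
\big(2\sqrt{2q}\,\|\beta\|+\sqrt n\,\|\beta\|^2\big)\|\delta\|=O(q^{-3/2})\|\delta\| .
\]
So the first term of $\frac12E''$ is at least $\frac1{2q}\|\delta'\|^2-O(q^{-3})\|\delta\|^2$.

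For the second term, Eq.~\ref{eq:third} gives
\[
R=R_1+(\bar T-T)+3\sym(\beta\otimes B)+n\beta^{\otimes3},\qquad R_1=\sum_p(\alpha_p^3-1)\bar T_p .
\]
Evaluated on unit vectors, the last two summands are $O(q\|\beta\|+n\|\beta\|^3)=O(q^{-27/20})$, and the first two are $O(1)$.
In the first two we may thus replace $u_y$ by $\tilde u_y$, at a cost of $O(\|\beta\|)\|\delta\|^2$.

The matrix $(\bar T-T)(\tilde u_y,\cdot,\cdot)=\Pi\diag(\tilde u_y)\Pi-\diag(\tilde u_y)$ is block diagonal over $p$.
With $e=e_{p,p\cdot y}$, its block $p$ is
\[
\frac{\alpha_p}q(\bar e\bar e^\top-ee^\top)+\frac{\alpha_p}{q^2}(I-\Pi_p).
\]
Since $\|e-\bar e\|=q^{-1/2}$, its operator norm is $O(q^{-3/2})$.

The matrix $R_1(\tilde u_y,\cdot,\cdot)=\sum_p(\alpha_p^3-1)\Pi_p\diag(\tilde u_y)\Pi_p$ has operator norm $O(q^{-7/6})$.
In addition,
\[
\sum_yR_1(\tilde u_y,\delta_y^0,\delta_y^0)=0 .
\]
Indeed, $\tilde u$ has frequencies in $\cH$. An element of $\cH$ and two elements of $\cH^0$ never sum to zero, because no three points of $\cO$ are collinear.
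Therefore $\sum_yR_1(\tilde u_y,\delta_y,\delta_y)=O(q^{-7/6})\|\delta'\|\|\delta\|$.
We absorb this using $Cq^{-7/6}\|\delta'\|\|\delta\|\le\frac1{4q}\|\delta'\|^2+C^2q^{-4/3}\|\delta\|^2$. As $27/20>4/3$, we obtain
\begin{equation}\label{eq:E2}
E''\ge\frac1{2q}\|\delta'\|^2-O(q^{-4/3})\|\delta\|^2 .
\end{equation}
For the tensor model $\delta'=\delta$, and the proof is complete.

\textit{The pair and teacher terms.}
Consider a pair term, with $s=s_{yy'}$ and $\dot s=\delta_y\cdot u_{y'}+u_y\cdot\delta_{y'}$.
By Eq.~\ref{eq:gamma}, with the mixed derivative bounded through the inequality of arithmetic and geometric means, its second derivative is
\[
O\big(|s|^5(\vartheta_y^2+\vartheta_{y'}^2)+t^2|s|^3\dot s^2+t^2s^4\|\delta_y\|\|\delta_{y'}\|\big).
\]
Eq.~\ref{eq:basic} gives $\sum_{y,y'}\dot s^2=O(q)\|\delta\|^2$.
Together with Eq.~\ref{eq:sums}, the sum over all pairs is therefore $O(q^{-2}\|\vartheta\|^2+t^2\rho^3q^{-1}\|\delta\|^2)$.
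In the same way, a teacher term has second derivative $O(|u_{yj}|^5\vartheta_y^2+|u_{yj}|^3(\delta_y\cdot e_j)^2)$, and these sum to $O(q^{-3})(\|\vartheta\|^2+\|\delta\|^2)$.
Let $V_{\mathrm{self}}$ be the sum of the self terms. With Eqs.~\ref{eq:small} and~\ref{eq:E2}, we conclude that
\begin{equation}\label{eq:N2}
N''\ge\frac{c_3}{2q}\|\delta'\|^2+V_{\mathrm{self}}''-O(q^{-4/3})\big(\|\delta\|^2+\|\vartheta\|^2\big).
\end{equation}

\textit{The self terms.}
Each self term is $\psi(u,t)=\sum_{\nu\ge1}c_{2\nu+3}\,t^{2\nu}\|u\|^{4\nu+6}$.
All summands are convex in $u$ and in $t$ separately, so
\[
\nabla_u^2\psi\succeq10c_5t^2\|u\|^8I,\qquad\psi_{tt}\ge2c_5\|u\|^{10}.
\]

In the committee machine $\vartheta=0$ and $t=1$. Hence $V_{\mathrm{self}}''\ge cq^{-6/5}\|\delta\|^2$, which dominates the error term in Eq.~\ref{eq:N2}.

In the two-layer model $\delta'=\delta$, $\|u_y\|\sim1$ and $\|\nabla_u\psi_t\|=O(t)=O(1/q)$.
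Hence $V_{\mathrm{self}}''\ge c\|\vartheta\|^2-O(q^{-2})\|\delta\|^2$, and Eq.~\ref{eq:N2} gives $N''\ge c(\|\delta\|^2/q+\|\vartheta\|^2)$.

In both models the Hessian is positive definite for large $q$, in every dimension $d\ge k$. This proves Theorem~\ref{thm:block}. \qed

\subsection{Proof of Corollary~\ref{cor:poly}}\label{app:poly}

In the committee machine $u_y=z_y$. The linear term of Eq.~\ref{eq:split} is then a convex quadratic function of $u$, with the same symmetries as $N$.
On the family in Eq.~\ref{eq:family} it equals $c_1\|n\beta-\one\|^2$ and does not depend on the $\alpha_p$.
Its outward derivative on the sphere $\|\beta\|=2/(q\sqrt k)$ is non-negative, because there $n\|\beta\|\ge\sqrt k$.
So the minimizer of $L$ on the region is interior too, and it is a critical point of $L$.
Its Hessian is positive definite by Appendix~\ref{app:hess}.
Finally,
\[
\Big\langle\sum_yz_y^{\otimes5},\sum_je_j^{\otimes5}\Big\rangle=\sum_{y,j}u_{yj}^5=O(q)<k
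\]
by Eq.~\ref{eq:sums}. The fifth moments of student and teacher therefore differ, and $L>0$. \qed

\end{document}
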